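# Beyond the secular equation: exact finite-length statistics for the one-dimensional Schrödinger and Dirac equations with Cauchy disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Schrödinger equation with a Cauchy white-noise potential, Comtet, Texier and Tourigny found a secular equation for the growth rate $\Lambda(q)$ of the moments $\langle|\psi(x)|^q\rangle$. We solve this model at finite length. For Dirichlet initial data and $|\mathrm{Re}\,q|<1$, we obtain in closed form the Laplace transform of $\langle|\psi(x)|^q u^{N(x)}\rangle$, where $N(x)$ counts the nodes. This determines the joint law of $|\psi(x)|$ and $N(x)$ at every length. For $u=1$, the poles of the transform are the roots of the secular equation. For real $q$ and $u>0$, we prove that the leading pole is simple and separated from the others by a gap. We also prove that $\Lambda(q)\sim\sqrt{2c/[\pi(1-q)]}$ as $q\to1^-$ at every fixed energy, $c$ being the disorder strength, and we find the sharp tail of $|\psi(x)|$. The formula comes from an identity valid for $0<q<\alpha<1$ and any Lévy noise with a moment of order $\alpha$ whose Lévy exponent has an imaginary part of at most linear growth. Finally, we obtain explicit secular equations for two further models: a finite density of impurities with Fejér weights ($0<q<1$, non-zero energy), and the Dirac equation with a Cauchy potential (all real $q$).

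## I. Introduction

A few one-dimensional disordered models allow an exact calculation of the density of states and of the Lyapunov exponent. Much less is known about fluctuations, especially in samples of finite length. The work closest to the present paper falls into three groups.

* *Mean values.* Frisch and Lloyd [2], Halperin [3] and Kotani [4] reduced the density of states of white-noise potentials to a differential equation in Fourier space. Lloyd [5] observed that averaging a Green's function over Cauchy disorder shifts the energy into the complex plane.
* *Fluctuations of the wave function.* Low-order cumulants for the Lloyd model were studied in [6,7]. The generalized Lyapunov exponent (GLE)
$$\Lambda(q)=\lim_{x\to\infty}\frac1x\ln\langle|\psi(x)|^q\rangle \tag{1}$$
was characterized by a spectral problem in [8–10], and computed at weak disorder in [11]. Multichannel Gaussian models are treated in [14,15].
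* *Level counting.* The independence of the distances between nodes has been used to study individual energy levels [12,13]. For multichannel Gaussian noise, Ref. [15] expresses the finite-length counting statistics through one-body propagators.

Comtet, Texier and Tourigny [1] derived an explicit secular equation for the GLE in the case of Cauchy white noise. Their identification of the GLE with the leading root assumes a spectral gap, which they checked at $q=0$ and at weak disorder. They observed numerically, at zero energy, the behaviour $\Lambda(q)\simeq0.8\sqrt{c/(1-q)}$ and left its proof open. They also asked for other models with an explicit secular equation.

We show that the secular function determines much more than the growth rate. Suitably normalized, its reciprocal is the Laplace transform of the finite-length moment. This identity, refined so as to count the nodes, is the basis for our treatment of these questions.

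### A. The model

We consider
$$-\psi''+V\psi=E\psi,\qquad \psi(0)=0,\quad\psi'(0)=1, \tag{2}$$
where $E$ is real and $V=W'$ is the derivative of a non-deterministic Lévy process, with $\langle e^{-isW(x)}\rangle=e^{-x\mathcal L(s)}$. We assume
$$\langle|W(1)|^\alpha\rangle<\infty\ \text{ for some }\alpha\in(0,1),\qquad \mathrm{Im}\,\mathcal L(s)=O(s)\ \text{ as }s\to\infty. \tag{H}$$
The second condition holds for every symmetric noise and every Poisson distribution of delta impurities. Cauchy disorder is the case $\mathcal L(s)=c|s|$, $c>0$, for which any $\alpha<1$ is allowed.

The positive zeros of $\psi$ are denoted $x_1<x_2<\cdots$, and $N(x)$ is their number in $(0,x]$. By the oscillation theorem, $N(x)$ is also the number of Dirichlet levels of $[0,x]$ not exceeding $E$.

### B. Main results

The first result involves the equation of Refs. [1,9],
$$-\phi''+\frac qs\,\phi'+\Big[E+i\,\frac{\mathcal L(s)+\lambda}{s}\Big]\phi=0,\qquad s>0. \tag{3}$$

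**Theorem 1 (Lévy noise).** *Assume (H) and $0<q<\alpha$. The limit (1) exists and is finite. For real $\lambda>\Lambda(q)$, Eq. (3) has exactly one bounded solution with $\phi(0^+)=1$, and*
$$\phi(s)=1-\frac{i\lambda}{q}s+\Omega(\lambda)s^{1+q}+o(s^{1+q}),\qquad s\to0^+. \tag{4}$$
*Define real numbers $A(\lambda)$, $B(\lambda)$ by*
$$A-e^{-i\pi q}B=e^{-i\pi(1+q)/2}\,\frac{\Gamma(1+q)}{\Gamma(-1-q)}\,\Omega. \tag{5}$$
*Then, for $|u|\le1$,*
$$\boxed{\ \int_0^\infty dx\,e^{-\lambda x}\big\langle|\psi(x)|^q\,u^{N(x)}\big\rangle=\frac{\Gamma(1+q)}{A(\lambda)-uB(\lambda)}\ } \tag{6}$$
*For $u=1$ the right-hand side equals $\Gamma(-1-q)\cos(\pi q/2)/\mathrm{Im}\,\Omega(\lambda)$. The function $\mathrm{Im}\,\Omega$ is positive for $\lambda>\Lambda(q)$ and tends to zero as $\lambda\downarrow\Lambda(q)$.*

For Cauchy disorder, put $\kappa_\pm=\sqrt{-E\mp ic}$. Principal branches are used throughout. Define
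$$D_\pm=(2\kappa_\pm)^{1+q}\,\frac{\Gamma\big(\frac{\lambda}{2\kappa_\pm}+1+\frac q2\big)}{\Gamma\big(\frac{\lambda}{2\kappa_\pm}-\frac q2\big)},\qquad
A=\frac{e^{i\pi q}D_+-e^{-i\pi q}D_-}{2i\sin\pi q},\qquad B=\frac{D_+-D_-}{2i\sin\pi q}. \tag{7}$$
The singularities at $q=0,-1,-2$ are removable, since $D_\pm=\lambda^{1+q}$ there.

**Theorem 2 (Cauchy disorder).** *Let $E\in\mathbb R$, $c>0$, and let $A,B$ be given by (7).*

*(a) For $x>0$, $|\mathrm{Re}\,q|<1$ and $u\in\mathbb C$, the average in (6) converges absolutely and is continuous in $x$. Equation (6) holds for large $\mathrm{Re}\,\lambda$.*

*(b) For $-1<q<1$ and $u>0$, the function $A-uB$ has a largest real zero $\Lambda(q,u)$, which is simple. For some $\Delta>0$, all other zeros have real part less than $\Lambda(q,u)-\Delta$, and*
$$\big\langle|\psi(x)|^qu^{N(x)}\big\rangle=\frac{\Gamma(1+q)}{\partial_\lambda(A-uB)|_{\lambda=\Lambda(q,u)}}\;e^{\Lambda(q,u)x}\,\big[1+O(e^{-\Delta x})\big],\qquad x\to\infty. \tag{8}$$

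*(c) For $-3<q<1$ and $u>0$, the weighted density of nodes $\sum_{n\ge1}u^n\langle|\psi'(x_n)|^q\delta(x-x_n)\rangle$ has Laplace transform $uB/(A-uB)$ and is invariant under $q\to-2-q$. It has the form (8), with another positive prefactor and with $\Lambda(q,u)$ the largest real root of $uB/A=1$.*

The equation $A=B$ reads $e^{i\pi q/2}D_++e^{-i\pi q/2}D_-=0$. This is the secular equation of [1].

**Theorem 3 (the limit $q\to1$).** *For Cauchy disorder and fixed $E\in\mathbb R$, $c>0$,*
$$\Lambda(q)=\sqrt{\frac{2c}{\pi(1-q)}}+O\big(\sqrt{1-q}\big),\qquad q\to1^-. \tag{9}$$
*For fixed $x>0$ and $y\to\infty$,*
$$\mathrm{Proba}\{|\psi(x)|>e^y\}=\frac{x\,e^{-y+3T}}{4y\sqrt{3\pi T}}\,[1+o(1)],\qquad T=\Big(\frac{c\,x^2y}{2\pi}\Big)^{1/3}. \tag{10}$$

The last theorem concerns the Dirac Hamiltonian $-i\sigma_3\partial_x-m\sigma_2+V$, with constant mass $m>0$ and Cauchy noise $V$. A spinor $(w,w^*)^{\mathrm T}$ of energy $E$ obeys
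$$w'=i(E-V)w+m\,w^*. \tag{11}$$
We take $w(0)$ uniform on the unit circle and independent of $V$. Set
$$\zeta_\pm=c\mp iE,\qquad K_\pm=\sqrt{m^2+\zeta_\pm^2},\qquad\xi_\pm=\frac12\Big(1-\frac{\zeta_\pm}{K_\pm}\Big),$$
$$h_\pm(\xi)={}_2F_1\Big(-\frac q2,\,1+\frac q2;\,1+\frac{\lambda}{2K_\pm};\,\xi\Big).$$

**Theorem 4 (Dirac equation).** *For $E\in\mathbb R$, $c>0$, $q\in\mathbb C$ and $\mathrm{Re}\,\lambda>m|q|$,*
$$\int_0^\infty dx\,e^{-\lambda x}\langle|w(x)|^q\rangle=\frac1{\mathcal S(\lambda)},\qquad\mathcal S(\lambda)=\lambda+\sum_\pm\frac{m^2}{2K_\pm}\,\frac{h_\pm'(\xi_\pm)}{h_\pm(\xi_\pm)}. \tag{12}$$
*For every real $q$, the limit of $x^{-1}\ln\langle|w(x)|^q\rangle$ exists and is the largest real zero of $\mathcal S$.*

The secular equation of [1] is the non-relativistic limit of $\mathcal S=0$; see Eq. (30).

### C. Outline

Section II introduces the renewal structure, and Section III proves Theorem 1. Sections IV and V prove Theorems 2 and 3. Section VI treats impurities at finite density, and Section VII the Dirac equation. A moment estimate is proved in the Appendix.

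## II. The nodes as a renewal process

Put $Q=W-Ex$ and $\eta=\psi'-Q\psi$. Equation (2) means
$$\psi'=Q\psi+\eta,\qquad\eta'=-Q^2\psi-Q\eta. \tag{13}$$
This is an ordinary differential system with locally bounded coefficients. At a node, $\psi'$ is continuous and non-zero, so the nodes are isolated. Between nodes, the Riccati variable $z=\psi'/\psi$ satisfies
$$dz=dW-(E+z^2)\,dx. \tag{14}$$
Let $\Pi_x\in\mathrm{SL}(2,\mathbb R)$ be the transfer matrix acting on $(\psi',\psi)^{\mathrm T}$.

**Lemma.** *Assume (H) and $0<q<\alpha$. The limit (1) exists and belongs to $[0,\infty)$. For some constant $C$ and all large $x$, one has $\langle|\psi(x)|^q\rangle\ge C^{-1}e^{\Lambda(q)x}$. For $\lambda>\Lambda(q)$,*
$$\Big\langle\sup_{x\ge0}e^{-\lambda x}\|\Pi_x\|^q\Big\rangle<\infty. \tag{15}$$

Fix $\lambda>\Lambda(q)$. Let $\ell=x_1$, with $\ell=\infty$ if there is no node, and define
$$F=\big\langle e^{-\lambda\ell}|\psi'(\ell)|^q\,;\,\ell<\infty\big\rangle,\qquad G=\Big\langle\int_0^\ell dx\,e^{-\lambda x}\psi(x)^q\Big\rangle.$$
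Both are finite by (15). By the strong Markov property, $\psi(\ell+x)/\psi'(\ell)$ is a copy of $\psi(x)$ independent of the past. Hence
$$\int_0^\infty dx\,e^{-\lambda x}\big\langle|\psi(x)|^q\,;\,N(x)=n\big\rangle=G\,F^n. \tag{16}$$
The sum over $n$ is finite, so $F<1$. The left-hand side of (6) is therefore $G/(1-uF)$.

We shall repeatedly use *Landau's theorem* [16]: for the one- or two-sided Laplace transform of a positive measure, a finite endpoint of the interval of convergence is a singular point of the transform.

## III. From the secular function to the finite-length moments

We now prove Theorem 1. The two real unknowns $F$ and $G$ will be fixed by one complex relation involving $\Omega$.

### A. A balance equation

Introduce the weighted occupation measure
$$\mu(dz)=\Big\langle\int_0^\ell dx\,e^{-\lambda x}\psi(x)^q\,\mathbf 1_{\{z(x)\in dz\}}\Big\rangle.$$
It has mass $G>0$, and $\int|z|^qd\mu<\infty$ by (15). Let $\mathcal A$ be the generator of $W$, so that $\mathcal Ae^{-isz}=-\mathcal L(s)e^{-isz}$. We claim that
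$$f_-F-f_+=\int\big[qzf-(E+z^2)f'+\mathcal Af-\lambda f\big]\,d\mu,\qquad f_\pm=\lim_{z\to\pm\infty}\frac{f(z)}{|z|^q}, \tag{17}$$
if $f$ is a Schwartz function or $f(z)=(t+iz)^q$ with $t>0$.

For the second choice we have
$$qzf-z^2f'=qtz\,(t+iz)^{q-1}, \tag{18}$$
$$f=\int_0^\infty\frac{ds}{\Gamma(-q)}\frac{e^{-s(t+iz)}-1}{s^{1+q}},\qquad\mathcal Af=-\int_0^\infty\frac{ds}{\Gamma(-q)}\frac{\mathcal L(s)\,e^{-s(t+iz)}}{s^{1+q}}. \tag{19}$$
By (H), the Lévy measure integrates $|v|^\alpha$ at infinity [22, Thm. 25.3]. This justifies the use of Fubini's theorem in the last formula, and gives $|\mathcal L(s)|\le C(s^\alpha+s^2)$. Thus $\mathcal Af$ is bounded, and tends to zero uniformly as $t\to\infty$. For both choices, $f$ and the bracket in (17) are $O(1+|z|^q)$.

Consider $Y(x)=e^{-\lambda x}\psi(x)^qf(z(x))$. On the event $\ell>\delta$, apply Itô's formula between $\delta$ and $\min(n,\inf\{x\ge\delta:\psi(x)\le1/n\})$. By (14), the drift of $Y$ is $e^{-\lambda x}\psi^q$ times the bracket in (17).

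Both $Y$ and the integral of its drift are dominated by $C\sup_xe^{-\lambda'x}\|\Pi_x\|^q$, where $\Lambda(q)<\lambda'<\lambda$. By (15), the local martingale part has mean zero, and we may let $n\to\infty$ and $\delta\to0$. Now $Y(0^+)=f_+$, while $Y(\ell^-)$ equals $f_-e^{-\lambda\ell}|\psi'(\ell)|^q$ if $\ell<\infty$ and zero otherwise. This proves (17).

### B. The equation in Fourier space

Let $\phi(s)=G^{-1}\int e^{-isz}\mu(dz)$. This function is continuous and bounded, and $\phi(0)=1$. Take $f(z)=\int\chi(s)e^{-isz}ds$ in (17), with $\chi\in C_c^\infty(0,\infty)$. The result is (3) in the sense of distributions. Since $\mathcal L$ is continuous, $\phi$ is a classical solution. We write the equation as
$$(s^{-q}\phi')'=s^{-q}\,\mathcal U\phi,\qquad\mathcal U=E+i(\mathcal L+\lambda)/s. \tag{20}$$

*Uniqueness.* By (H), $\mathrm{Re}\,\mathcal U$ is bounded for $s\ge1$. Let $\phi$ be any solution bounded at infinity. Take a cutoff $\chi$ equal to $1$ on $[R,2R]$, supported in $[R/2,3R]$, with $\chi$ and $\chi'$ bounded uniformly in $R$. Multiply (20) by $\chi^2\phi^*$, integrate by parts and take the real part. The Cauchy–Schwarz inequality gives
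$$\int s^{-q}\chi^2|\phi'|^2\le C\int s^{-q}(\chi^2+\chi'^2)|\phi|^2.$$
Hence $\int_R^{2R}|\phi'|=O(R)$. The Wronskian of two bounded solutions thus has an integral $O(R)$ over $[R,2R]$. It is a constant multiple of $s^q$ with $q>0$, so it vanishes.

*Behaviour at the origin.* The right-hand side of (20) is $i\lambda s^{-1-q}\phi+O(s^{\alpha-q-1})$. Integrating from $s$ to $1$ shows that $\phi'$ is bounded near $0$, so $\phi=1+O(s)$. It follows that $s^{-q}(\phi'+i\lambda/q)$ has an integrable derivative near $0$. Calling its limit $(1+q)\Omega$, we obtain (4).

### C. The boundary relation

Put $I_p(t)=G^{-1}\int(t+iz)^p\,d\mu$. By (19) and Euler's integral,
$$I_q=\int_0^\infty\frac{ds}{\Gamma(-q)}\frac{e^{-ts}\phi(s)-1}{s^{1+q}},\qquad I_{q-1}=\int_0^\infty\frac{ds}{\Gamma(1-q)}\frac{e^{-ts}\phi(s)}{s^{q}}.$$
Inserting (4), we find as $t\to\infty$
$$I_q=t^q+i\lambda t^{q-1}+\frac{\Omega}{\Gamma(-q)\,t}+o(t^{-1}),$$
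$$I_{q-1}=t^{q-1}-\frac{i\lambda(1-q)}{q}\,t^{q-2}+\frac{\Omega}{\Gamma(1-q)\,t^2}+o(t^{-2}).$$

Use (17) with $f=(t+iz)^q$, for which $f_\pm=e^{\pm i\pi q/2}$. The term (18) contributes
$$-iqt\,G\,(I_q-tI_{q-1})=G\Big[\lambda t^q+\frac{i\Omega}{\Gamma(-1-q)}\Big]+o(1).$$
The term $-\lambda f$ contributes $-\lambda Gt^q+o(1)$. The terms $Ef'$ and $\mathcal Af$ contribute $o(1)$. Therefore
$$e^{-i\pi q/2}F-e^{i\pi q/2}=\frac{i\,G\,\Omega}{\Gamma(-1-q)}.$$
By (5), this says that $\Gamma(1+q)(1-e^{-i\pi q}F)=G\,(A-e^{-i\pi q}B)$. Since $F,G,A,B$ are real and $e^{-i\pi q}$ is not,
$$G=\frac{\Gamma(1+q)}A,\qquad F=\frac BA. \tag{21}$$
Together with (16), this proves (6).

Multiplying (5) by $e^{i\pi q/2}$ and taking the real part gives the stated form for $u=1$. By the Lemma, that transform is finite and positive for $\lambda>\Lambda(q)$ and diverges as $\lambda\downarrow\Lambda(q)$. Since $\Gamma(-1-q)>0$, Theorem 1 follows. ∎

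## IV. Cauchy disorder: the explicit solution

### A. The formula at finite length

Let $k_c=\sqrt{E+ic}=i\kappa_+$ and $a=\lambda/(2\kappa_+)$. As found in [1], the decaying solution of (3) is proportional to $e^{-k_cs}U(a-q/2,-q,2k_cs)$, where $U$ is Tricomi's function. The connection formula [17, §13.2] gives
$$\Omega=(2k_c)^{1+q}\,\frac{\Gamma(-1-q)\,\Gamma(a+1+q/2)}{\Gamma(1+q)\,\Gamma(a-q/2)}.$$
The right-hand side of (5) is thus $D_+$. So (5) and (7) agree for $0<q<1$ and $\lambda>\Lambda(q)$.

To extend the range of parameters, choose $\delta\in(0,\pi/4)$ with $|\arg\kappa_\pm|+\delta<\pi/2$, and let
$$\Sigma_R=\{|\lambda|\ge R,\ |\arg\lambda|\le\pi/2+\delta\}.$$
In the expansion of the ratio of gamma functions in (7), the first correction vanishes [17, §5.11(iii)]. Hence, for $R$ large,
$$D_\pm=\lambda^{1+q}(1+e_\pm),\qquad e_\pm=O(\lambda^{-2})\quad\text{in }\Sigma_R, \tag{22}$$
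uniformly for $q$ in any compact subset of $\mathbb C$. The $e_\pm$ are analytic in $q$ and vanish at $q=0,-1,-2$. By the maximum principle,
$$A=\lambda^{1+q}[1+O(\lambda^{-2})],\qquad B=\lambda^{1+q}\,O(\lambda^{-2}), \tag{23}$$
locally uniformly in $-3<\mathrm{Re}\,q<1$.

For $R$ large enough, define
$$\mathcal M(x;q,u)=\frac{\Gamma(1+q)}{2\pi i}\int_{\partial\Sigma_R}\frac{e^{\lambda x}\,d\lambda}{A-uB}, \tag{24}$$
the contour being oriented upwards. This function is continuous in $x>0$, analytic in $|\mathrm{Re}\,q|<1$ and entire in $u$. By Fubini's theorem and Cauchy's formula, its Laplace transform is $\Gamma(1+q)/(A-uB)$. We identify it with $\langle|\psi(x)|^qu^{N(x)}\rangle$ in three steps.

1. Let $0<q<1$ and $0\le u\le1$. The process $|\psi|^qu^N$ is continuous, since it vanishes where $N$ jumps. Its average is continuous by (15). By Theorem 1 and the uniqueness of Laplace transforms, the average equals $\mathcal M$ for every $x>0$.
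2. Fix $x$ and $u\in[0,1]$. As a function of $q$, $\langle|\psi|^qu^N;\psi\ne0\rangle$ is the Laplace transform of a positive measure. By Landau's theorem, it converges and equals $\mathcal M$ for $|\mathrm{Re}\,q|<1$. At $q=0$ we have $A-B=\lambda$, so $\mathcal M(x;0,1)=1$. Thus $\psi(x)\ne0$ almost surely.
3. For real $q$, the average is a power series in $u$ that agrees on $[0,1]$ with an entire function. It therefore converges for all $u$. Absolute convergence and analyticity extend the identity to complex $q$.

This proves Theorem 2(a).

### B. Level counting

At $q=0$ and for real $\lambda$, Eq. (7) reduces to $A=\lambda+B$ and
$$B(\lambda)=\mathcal N+\frac\lambda\pi\,\mathrm{Im}\Big[\ln\kappa_++\frac{\Gamma'}{\Gamma}\Big(1+\frac{\lambda}{2\kappa_+}\Big)\Big], \tag{25}$$
where $\mathcal N=\mathrm{Re}\,k_c/\pi>0$ is the integrated density of states. Thus
$$\int_0^\infty dx\,e^{-\lambda x}\,\mathrm{Proba}\{N(x)=n\}=\frac{B^n}{(\lambda+B)^{n+1}},\qquad\langle e^{-\lambda\ell}\rangle=\frac{B}{\lambda+B}.$$
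The first formula determines the distribution of each Dirichlet level of a finite sample. The second gives $\langle\ell\rangle=1/\mathcal N$ and $\mathrm{Var}\,\ell=\arg(E+ic)/(\pi\mathcal N^2)$. The standard variance formula for renewal processes then yields
$$\lim_{x\to\infty}\frac{\mathrm{Var}\,N(x)}{\langle N(x)\rangle}=\frac{\arg(E+ic)}{\pi}.$$

### C. The leading root and the spectral gap

By (23) and Landau's theorem in the variable $q$, the identity $F=B/A$ extends to each $q\in(-3,1)$ for large $\lambda$. Fix such a $q$, and $u>0$.

As a function of $\lambda$, $F$ is the Laplace transform of a positive measure on $(0,\infty)$. This measure is non-zero, since $\ell<\infty$ almost surely. It has a density, because $F=O(\lambda^{-2})$ in $\Sigma_R$ and the transform can be inverted as in (24).

The function $B/A$ is meromorphic in $\mathbb C$. By Landau's theorem, the abscissa of convergence $\lambda_*$ of $F$ is either $-\infty$ or a pole. In both cases $F$ decreases from $+\infty$ to $0$ on $(\lambda_*,\infty)$, with $F'<0$. So $uF=1$ has a unique root $\Lambda(q,u)$ in this interval, and the root is simple. Since the measure has a density, $|uF|<1$ at every other point of the half-plane $\mathrm{Re}\,\lambda\ge\Lambda(q,u)$.

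Suppose now that $|q|<1$. From (7),
$$G=\frac{\Gamma(1+q)}{A}=\Gamma(1+q)\,\frac{1-e^{\mp i\pi q}F}{D_\pm}.$$
The zeros of $D_\pm$ lie among the points $\kappa_\pm(q-2n)$, $n\ge0$, and $\kappa_+/\kappa_-$ is not real. The only common zero is therefore $\lambda=0$ for $q=0$, where $A=\mathcal N\ne0$. Hence $G$ is holomorphic for $\mathrm{Re}\,\lambda>\lambda_*$. By Landau's theorem its defining integral converges there, so $G>0$ at $\Lambda(q,u)$.

Consequently, the only pole of $\Gamma(1+q)/(A-uB)=G/(1-uF)$ with $\mathrm{Re}\,\lambda\ge\Lambda(q,u)$ is a simple pole at $\Lambda(q,u)$. There is no pole in $\Sigma_R$, so every right half-plane contains finitely many poles. This gives the gap $\Delta$. Moving the contour of (24) into $\mathrm{Re}\,\lambda\le\Lambda(q,u)-\Delta$ gives (8).

Finally, the strong Markov property gives $\langle e^{-\lambda x_n}|\psi'(x_n)|^q\rangle=F^n$. The transform in part (c) is thus $uF/(1-uF)$, and the same contour shift applies for $-3<q<1$. Under $q\to-2-q$ we have $D_\pm\to1/D_\pm$. Both $A$ and $B$ are then divided by $D_+D_-$, so $F$ is unchanged. This completes the proof of Theorem 2. ∎

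Two remarks are in order.

* For $u=e^{-i\pi q}$ we have $A-uB=D_+$. Euler's beta integral inverts (6) to $\langle|\psi|^qe^{-i\pi qN}\rangle=(\sin(k_cx)/k_c)^q$, the power being defined by continuity in $x$. This is Lloyd's rule $E\to E+ic$ [5], and provides a check of (6).
* The pole of $\Gamma(1+q)$ at $q=-1$ reflects the vanishing of $\psi$ at the nodes. Part (c) gives a meaning to the whole interval $-3<q<1$ considered in [1], and shows that the symmetry $q\to-2-q$ already holds at finite length.

## V. The limit $q\to1$ and the tail of the wave function

### A. Singularity of the moments

Set $u=1$ and $q=1-\epsilon$, with $\mathrm{Re}\,\epsilon>0$. From (7) and (22),
$$A-B=\lambda^{1+q}\Big[1+\frac{e_++e_-}2+i\tan\Big(\frac{\pi q}2\Big)\frac{e_+-e_-}2\Big]. \tag{26}$$
At $q=1$ we have exactly $D_\pm=\lambda^2+E\pm ic$. Cauchy's estimate in $q$ therefore gives $\lambda^2e_\pm=E\pm ic+O(\epsilon)$, uniformly in a fixed region $\Sigma_R$. Hence, uniformly in that region,
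$$A-B=\lambda^{-\epsilon}\big[\lambda^2-\beta^2+O(1)\big],\qquad\beta=\sqrt{\frac{2c}{\pi\epsilon}}.$$

Since $|\arg\beta|\le\pi/4$ and $\delta<\pi/4$, we have $|\lambda^2-\beta^2|\ge C^{-1}(|\lambda|^2+|\beta|^2)$ on $\partial\Sigma_R$ for small $\epsilon$. By Rouché's theorem, $A-B$ has exactly one zero in $\Sigma_R$, and this zero is $\beta+O(1/\beta)$. For real $\epsilon$ it is real, so it is $\Lambda(q)$. This proves (9).

Move the contour of (24) across this zero to the fixed contour $\partial\Sigma_R$. The remaining integral is $O(\beta^{-2})$. In the residue, the derivative of the $O(1)$ term is $O(1/\beta)$ by Cauchy's estimate, and $\beta^\epsilon\to1$. For fixed $x$ we obtain
$$\langle|\psi(x)|^{1-\epsilon}\rangle=\frac{e^{\beta x}}{2\beta}\,[1+o(1)]\qquad\text{uniformly as }\epsilon\to0,\ \mathrm{Re}\,\epsilon>0. \tag{27}$$

The constant $\sqrt{2/\pi}\approx0.798$ explains the numerical fit of [1]. The singularity does not depend on the energy. The simple pole found in [1] arises when the limit $E/c\to\infty$ is taken first.

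### B. The tail at fixed length

Let $\Upsilon=\ln|\psi(x)|$. With $T$ as in (10), choose $\epsilon=T/y$. Then $\beta x=2T$, and $\epsilon$ is of order $T^{-2}$. Let $P_\epsilon$ be the law of $\Upsilon-y$ under the normalized weight $e^{(1-\epsilon)\Upsilon}$, and let $\varphi(t)$ be its characteristic function.

Put $\tau=t/\epsilon$. For a small fixed $t_0$ and $|t|\le t_0$, Eq. (27) gives
$$\varphi(t)=r\,(1-i\tau)^{1/2}\exp\big\{2T[(1-i\tau)^{-1/2}-1]-iT\tau\big\},$$
where $r$ is bounded and tends to $1$ as $\epsilon,t\to0$. The exponent is $-\frac34T\tau^2+O(T\tau^3)$ for small $\tau$. Its real part is at most $2T[(1+\tau^2)^{-1/4}-1]$. We thus have the following bounds.

* For $|t|\le\epsilon$: $|\varphi|\le Ce^{-T\tau^2/C}$.
* For $\epsilon\le|t|\le t_0$: $|\varphi|\le CTe^{-T/C}$.
* For $t_0\le|t|\le t_1$, with any fixed $t_1$: $|\varphi|\le CTe^{-2T}$. Indeed the tangent in (26) is bounded at $q=1-\epsilon+it$, and hence so is (24).

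Let $\sigma^2=3T/(2\epsilon^2)$. By dominated convergence, $\sigma\int\chi\varphi\,dt\to\sqrt{2\pi}\,\chi(0)$ for every continuous $\chi$ of compact support. Also, $\sigma\int_{-1}^1|\varphi|\,dt$ stays bounded.

By the Fourier criterion for local limit theorems [18, §10.2], the first property implies that $\sqrt{2\pi}\,\sigma P_\epsilon$ converges vaguely to Lebesgue measure. By testing against translates of the Fejér kernel, the second implies that $\sigma P_\epsilon$ has uniformly bounded mass on unit intervals. Therefore
$$\mathrm{Proba}\{\Upsilon>y\}=\langle|\psi|^{1-\epsilon}\rangle\,e^{-(1-\epsilon)y}\int_{(0,\infty)}e^{-(1-\epsilon)v}P_\epsilon(dv)=\frac{x\,e^{2T}}{4T}\,\frac{e^{T-y}}{\sqrt{2\pi}\,\sigma}\,[1+o(1)].$$
This is (10), and Theorem 3 is proved. ∎

At fixed length, the power-law tail of $|\psi|$ discussed in [1] is thus enhanced by a factor that grows faster than any power of $\ln|\psi|$.

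## VI. A solvable model at finite impurity density

Consider delta impurities at Poisson positions of density $\rho$, with independent weights drawn from the Fejér density
$$p(v)=\frac{b\,[1-\cos(v/b)]}{\pi v^2}.$$
Its Fourier transform is $\max(1-b|s|,0)$. Hence $\mathcal L(s)=\rho\min(b|s|,1)$, and (H) holds for every $\alpha<1$. Equation (3) is of Kummer type on each side of $s=1/b$.

Let $0<q<1$ and $E\ne0$. Define $k_c$ and $a$ as in Section IV with $c=\rho b$, and put $k=\sqrt{E+i0}$. The relevant solutions are
$$\phi_1=e^{-k_cs}\,{}_1F_1(a-\tfrac q2;-q;2k_cs),\qquad\phi_2=s^{1+q}e^{-k_cs}\,{}_1F_1(a+1+\tfrac q2;2+q;2k_cs)$$
for $s<1/b$, and
$$\phi_3=e^{-ks}\,U\Big(\frac{i(\lambda+\rho)}{2k}-\frac q2,\,-q,\,2ks\Big)$$
for $s>1/b$.

For $\lambda\ge0$, every solution independent of $\phi_3$ is unbounded [17, §13.7]. It grows exponentially if $E>0$, and like $s^{q/2+(\lambda+\rho)/(2|k|)}$ if $E<0$. The bounded solution of Theorem 1 is therefore a multiple of $\phi_3$ for $s>1/b$, and equals $\phi_1+\Omega\phi_2$ for $s<1/b$. Matching gives
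$$\Omega(\lambda)=-\left.\frac{\phi_1\phi_3'-\phi_1'\phi_3}{\phi_2\phi_3'-\phi_2'\phi_3}\right|_{s=1/b}. \tag{28}$$
This function is meromorphic in $\lambda$. By Theorem 1, it makes (6) explicit at any density, and $\Lambda(q)$ is the largest real zero of $\mathrm{Im}\,\Omega$.

## VII. The Dirac equation with a Cauchy potential

### A. The secular equation

Equation (11) means that $\tilde w=e^{iQ}w$ solves $\tilde w'=me^{2iQ}\tilde w^*$, with $Q=W-Ex$. Writing $w=|w|e^{i\theta}$, we get
$$d\ln|w|=m\cos2\theta\,dx,\qquad d\theta=(E-m\sin2\theta)\,dx-dW.$$
Let $j=q/2$, and take $\lambda>m|q|$ real. The Laplace transforms $y_n$ of $\langle|w|^qe^{2in\theta}\rangle$ are bounded in $n\in\mathbb Z$. Itô's formula gives
$$(\lambda+2c|n|-2inE)\,y_n-\delta_{n,0}=m\big[(j-n)y_{n+1}+(j+n)y_{n-1}\big]. \tag{29}$$
For $q=0$, such recurrences are familiar from phase oscillators with Cauchy noise [19]. For general $q$ we use the classical method of minimal solutions [20].

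Consider $n\ge1$, drop the index $+$, and suppose first that $j\notin\mathbb Z$. Since $\arg K$ lies between $0$ and $\arg\zeta$, we have $\mathrm{Re}\,\xi<1/2$. Also $\xi(1-\xi)=(m/2K)^2$, so $|m/2K|<|1-\xi|$.

Differentiating the hypergeometric equation $n-1$ times gives
$$\xi(1-\xi)h^{(n+1)}+\Big[\frac\lambda{2K}+n(1-2\xi)\Big]h^{(n)}-(n-1-j)(n+j)h^{(n-1)}=0.$$
It follows that
$$v_n=\Big(\frac m{2K}\Big)^n\frac{h^{(n)}(\xi)}{(-j)_n}$$
satisfies (29) for $n\ge1$. The function $h$ is analytic in the disc of radius $|1-\xi|$ about $\xi$. By Cauchy's estimates, $v_n$ decays geometrically.

The Casoratian $\mathcal W_n=v_ny_{n+1}-v_{n+1}y_n$ therefore decays geometrically too. On the other hand, (29) gives $(j-n)\mathcal W_n=(j+n)\mathcal W_{n-1}$, so $|\mathcal W_n|$ is of order $|\mathcal W_0|\,n^{\mathrm{Re}\,q}$. Hence $\mathcal W_0=0$. The case $n\le-1$ is identical, with $\zeta_-$ in place of $\zeta_+$. We have shown that
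$$mj\,h_\pm(\xi_\pm)\,y_{\pm1}=-\frac{m^2}{2K_\pm}\,h_\pm'(\xi_\pm)\,y_0.$$
By continuity, this holds for all $q$.

For large $\lambda$ we have $y_0\ne0$, because $\lambda y_0\to1$. Then $h_\pm(\xi_\pm)\ne0$, since $h_\pm$ and $h'_\pm$ cannot both vanish at a regular point of their differential equation. Equation (29) at $n=0$ now reads $\mathcal Sy_0=1$. Analytic continuation in $\lambda$ proves (12).

Now let $q$ be real, and let $\Pi_x\in\mathrm{SL}(2,\mathbb R)$ be the map $w(0)\mapsto w(x)$. Its operator norm $r$ satisfies $1\le r\le e^{mx}$. Averaging over $w(0)$ gives Laplace's integral for the Legendre function:
$$\int_0^{2\pi}\frac{d\theta}{2\pi}\,(r^2\cos^2\theta+r^{-2}\sin^2\theta)^{q/2}=P_{q/2}\Big(\frac{r^2+r^{-2}}2\Big).$$
This is invariant under $q\to-2-q$, so we may assume $q\ge-1$. The integral then lies between $C^{-1}r^q$ and $Cr^q(1+\ln r)$.

The function $\langle\|\Pi_x\|^q\rangle$ is submultiplicative for $q\ge0$ and supermultiplicative for $q\le0$. By Fekete's lemma, the growth rate of $\langle|w|^q\rangle$ exists and is finite. It is the abscissa of convergence of $1/\mathcal S$. Since $\mathcal S$ is meromorphic, Landau's theorem identifies it with the largest real zero of $\mathcal S$. Theorem 4 is proved. ∎

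### B. The non-relativistic limit

With $z_\pm=\zeta_\pm/K_\pm$, the hypergeometric definition of the associated Legendre function turns (12) into
$$\mathcal S=-m^2\sum_\pm\frac1{\zeta_\pm}\Big[z\,\partial_z\ln P_{q/2}^{-\lambda/(2K_\pm)}(z)\Big]_{z=z_\pm}.$$
Replace $E$ by $m+E/(2m)$ and $c$ by $c/(2m)$. Let $m\to\infty$, with $\lambda>0$ and $q\in(-1,1)$ fixed. Then $K_\pm\to\kappa_\pm$ and $\zeta_\pm\sim\mp im$. For large $z$, one has [21, §3.2]
$$\sqrt\pi\,P_j^{-a}(z)=\frac{\Gamma(j+\frac12)(2z)^j}{\Gamma(1+j+a)}[1+O(z^{-2})]+\frac{\Gamma(-j-\frac12)(2z)^{-j-1}}{\Gamma(a-j)}[1+O(z^{-2})],$$
where the brackets are convergent series in $z^{-2}$. The logarithmic derivative in $\mathcal S$ is therefore
$$\frac q2+\frac{2\,\Gamma(\frac{1-q}2)}{\Gamma(\frac{1+q}2)}\,(4\zeta_\pm)^{-1-q}\,[D_\pm+o(1)]+O(m^{-2}).$$
The first and last terms contribute only $O(1/m)$ to $\mathcal S$, because $\sum_\pm\zeta_\pm^{-1}=O(m^{-3})$. We conclude that
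$$\lim_{m\to\infty}(4m)^q\,\mathcal S(\lambda)=\frac{\pi}{\Gamma(\frac{1+q}2)^2}\,\big[A(\lambda)-B(\lambda)\big]. \tag{30}$$

We add two consequences of Theorem 4.

* *Conductance.* Place the sample $[0,x]$ between clean massless leads. Its transmission probability $g$ satisfies $(r^2+r^{-2})/2=2/g-1$. Thus $1/\mathcal S$ is the Laplace transform of $\langle P_{q/2}(2/g-1)\rangle$. On the line $\mathrm{Re}\,q=-1$, this is the Mehler–Fock transform of the finite-length conductance distribution.
* *General flows.* Consider $\Pi'=(X_0+VX_1)\Pi$, with Cauchy noise $V$ and real traceless $2\times2$ matrices $X_0,X_1$ without a common real eigenvector. A jump $v$ of $W$ acts by $e^{vX_1}$.
  * If $\det X_1>0$, a change of basis makes $X_1$ a generator of rotations and gives (11), with $m\ge0$ and a rescaled $c$.
  * If $\det X_1=0$, take $e\ne0$ in its kernel. The basis $(e,X_0e)$ gives the Schrödinger equation with energy $\det X_0$ and strength $c\,|\mathrm{tr}\,X_0X_1|$.
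  * If $\det X_1<0$, then $\|e^{vX_1}\|$ grows exponentially in $|v|$, and a single large jump makes every positive moment infinite.

  Hence, for every such flow, the growth rate of each finite positive moment of $\|\Pi_x\|$ is the largest real root of $A=B$ or of $\mathcal S=0$.

## VIII. Conclusion

Under (H) and for $0<q<\alpha$, the coefficient $\Omega(\lambda)$ that enters the secular equation determines the moments of the wave function at every length, resolved by the number of nodes. For Cauchy disorder this gives a closed-form solution. From it we derived the spectral gap, the level-counting statistics, the singularity at $q=1$ and the tail of the wave function. The Fejér impurity model and the Dirac model answer the request in [1] for further explicit secular equations.

Two problems remain open. For Cauchy weights at finite density, Theorem 1 applies, but we have no closed form for $\Omega$. For the Lloyd model on the lattice, the position of a node within a cell must be remembered, so the scalar renewal argument does not apply.

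## Appendix: Proof of the Lemma

*An exponential bound.* Set $\tau_0=0$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which $|W-W(\tau_n)|>1$, or $\tau_n+1$ if that is earlier. Apply Gronwall's inequality to (13), restarted at $\tau_n$. The transfer matrix from $\tau_n$ to any point of $[\tau_n,\tau_{n+1}]$ then has norm at most
$$Z_n=C\big(1+|W(\tau_{n+1})-W(\tau_n)|\big).$$
The pairs $(\tau_{n+1}-\tau_n,Z_n)$ are independent and identically distributed. We have $\langle Z_0^q\rangle<\infty$, because $\sup_{x\le1}|W|$ has a moment of order $\alpha$ [22, Thm. 25.18].

Since $\tau_1>0$, there is a $\lambda_0>0$ with $\langle e^{-\lambda_0\tau_1}Z_0^q\rangle<1$. Then
$$\Big\langle\sup_xe^{-\lambda_0x}\|\Pi_x\|^q\Big\rangle\le\langle Z_0^q\rangle\sum_{n\ge0}\langle e^{-\lambda_0\tau_1}Z_0^q\rangle^n<\infty.$$
In particular, $\langle\sup_{x\le1}\|\Pi_x\|^q\rangle$ is finite.

The function $\langle\|\Pi_x\|^q\rangle\ge1$ is submultiplicative and locally bounded. By Fekete's lemma it has a growth rate $\Lambda\in[0,\infty)$, and $\langle\|\Pi_x\|^q\rangle\ge e^{\Lambda x}$ for all $x$. Summing over unit intervals gives (15) for $\lambda>\Lambda$.

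*Comparison with $\psi$.* For some $d>0$, the first column of $\Pi_d$ does not lie almost surely on a fixed line. Otherwise, by right-continuity, the path of $z$ would be deterministic, and by (14) so would $W$.

The reflection $x\to d-x$ preserves the law of $V$ and exchanges the diagonal entries of $\Pi_d$. So the second row of $\Pi_d$ does not lie almost surely on a fixed line either.

Split $[0,x+2d]$ into intervals of lengths $d$, $x$, $d$. Then $\psi(x+2d)=\mathbf r\,X\,\mathbf v$, where the three factors are independent. Here $\mathbf v$ is a copy of that column, $\mathbf r$ a copy of that row, and $X$ a copy of $\Pi_x$.

For fixed $X$, the average of $|\mathbf rX\mathbf v|^q$ is continuous in $X$ and homogeneous of degree $q$. It is positive for $X\ne0$, because the supports of $\mathbf r$ and of $\mathbf v$ each span $\mathbb R^2$. By compactness,
$$C^{-1}\langle\|\Pi_x\|^q\rangle\le\langle|\psi(x+2d)|^q\rangle\le\langle\|\Pi_{x+2d}\|^q\rangle.$$
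Thus the limit (1) exists and equals $\Lambda$, and the stated lower bound follows. ∎
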